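\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Cla}[1]{\left[#1\right]}
\newcommand{\Set}[1]{\left\{#1\right\}}
\newcommand{\comp}{\overline}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Cmp}{\mathrm{Cmp}}

\title{Asymptotically optimal pigeonhole proofs without new variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pigeonhole formula with $n$ pigeons and $n-1$ holes is known to have refutations with $O(n^2)$ clause introductions and $O(n^3)$ symbols in the substitution-based proof systems DSR and WSR. We give a WSR refutation with $3n+O(\log^2 n)$ instructions, a DSR refutation with $O(n)$ clause introductions and $O(n^2)$ symbols, and a DRAT refutation with $O(n^2)$ symbols. All three use clause deletion, and none uses new variables. Conversely, every refutation in these systems needs $n-1$ clause introductions and $(1-o(1))n^2$ symbols, even if new variables are allowed. Symbol counts include witnesses and deleted clauses, but no unit propagation hints.
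\end{abstract}

\section{Introduction}

Proof formats for SAT solvers are commonly compared on the pigeonhole formula. Its resolution refutations are exponential~\cite{Haken}, yet a little counting or symmetry reasoning refutes it, so it shows how economically a format expresses such reasoning.

Rebola-Pardo~\cite{RP} introduced \emph{weak substitution redundancy} (WSR) and used it to refute the formula for $n$ pigeons with $O(n^2)$ instructions and no new variables. In this work we show that the right order of growth is linear. We also determine the order of growth of the total proof size, which is quadratic. The formula itself has $\Theta(n^3)$ clauses, so its smallest refutations are much smaller than the formula.

\paragraph*{Short proofs of the pigeonhole problem}

Cook's extended resolution proof has $O(n^4)$ clauses~\cite{Cook}. Heule, Kiesl and Biere~\cite{HKB} obtained $O(n^3)$ instructions without new variables in the DPR system. Cubic proofs also exist in the more restrictive DRAT format~\cite{HB}. Grosof, Zhang and Heule~\cite{GZH} reduced their leading constant using new variables, and asked how short a DRAT proof can be.

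Substitutions can exchange two pigeons, or two holes, in a single step. This brings the number of introduced clauses down to $O(n^2)$, both in WSR~\cite{RP} and in DSR; see Buss and Thapen~\cite[Example~1.14]{BT}, Codel, Avigad and Heule~\cite{CAH}, and the orbitopal fixing technique of Anders, Codel and Heule~\cite{ACH}. A typical step in these proofs carries a witness with linearly many mappings, so their total size is still cubic. We know of no earlier refutation in any of these systems with $o(n^2)$ introductions or with $o(n^3)$ symbols.

\paragraph*{Reusing variables}

A variable whose clauses have all been deleted can serve as a new one. This device appears in~\cite{BT,CH}, and Chi~\cite{Chi} recently used it to show that DRAT, DSR and WSR are polynomially equivalent without new variables. The overhead of these general simulations grows with the number of clauses in the formula, so they do not yield the bounds we are after.

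\paragraph*{Contributions}

The proofs above dispose of one pigeon per round. Ours dispose of half of the pigeons per round, and in WSR and DSR a round still takes only linearly many introductions.

In Section~\ref{sec:linear} we express the partition step of Hoare's selection algorithm~\cite{Hoare} in WSR. The result is a refutation with $3n+O(\log^2 n)$ instructions.

That refutation has large witnesses. In Section~\ref{sec:size} we avoid them by counting pigeons and holes instead of sorting them. We obtain a DSR refutation with $O(n)$ introductions and total size $O(n^2)$, as well as a DRAT refutation of total size $O(n^2)$. The latter saves a factor of $n$ over~\cite{HKB,HB,GZH}. All our refutations use deletions and no new variables. Size includes witnesses and deleted clauses; as usual in these formats, unit propagations are left to the checker.

In Section~\ref{sec:lower} we show that every DRAT, DPR, DSR or WSR refutation has at least $n-1$ introductions and size at least $n^2-O(n^{5/3})$, even with new variables. Hence the optimal number of introductions is $\Theta(n)$ in DSR and WSR, and the optimal size is $\Theta(n^2)$ in all four systems.

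\section{Preliminaries}

We mostly use the notation of~\cite{RP}. A \emph{clause} $\Cla{l_1\dots l_k}$ is a set of literals with no complementary pair, read as a disjunction; a \emph{cube} is such a set read as a conjunction. We write $C\vee D$ for the union of two clauses, and call it a \emph{tautology} if it has a complementary pair. A \emph{formula} is a finite set of clauses.

An \emph{atom} is a literal, $\top$ or $\bot$. A \emph{substitution} $\sigma$ maps atoms to atoms, fixes $\top$, commutes with complementation, and moves finitely many variables. It is written down by listing the images of those variables. We say that $\sigma$ \emph{trivializes} $C$ if $\sigma(C)$ contains $\top$ or a complementary pair; otherwise we define $C|_\sigma=\sigma(C)\setminus\Set{\bot}$. The formula $F|_\sigma$ consists of the clauses $C|_\sigma$ for the non-trivialized $C\in F$. A cube is identified with the substitution that maps its literals to $\top$.

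\subsection{Redundancy notions and proof systems}

A clause $C$ is a \emph{RUP clause} over $F$ if unit propagation on $F$ reaches a conflict after all literals of $C$ are assumed false. We write $F\vdash C$ if $C$ is a tautology or a RUP clause over $F$. This holds in particular if $C$ contains a clause of $F$, or a resolvent of two clauses of $F$. The relation is preserved by enlarging $F$. It is also preserved by substitutions: $F\vdash C$ implies $F|_\sigma\vdash C|_\sigma$ unless $\sigma$ trivializes $C$ (see~\cite[Fact~1.3]{BT}).

\begin{definition}[\cite{RP}]\label{def:wsr}
A clause $C$ is a \emph{WSR clause} over $F$ upon a substitution $\sigma$ modulo $\Delta\subseteq F$ if
\[
F\vdash C\vee D|_\sigma\qquad\text{for every $D\in(F\setminus\Delta)\cup\Set{C}$ that $\sigma$ does not trivialize.}
\]
In that case the instruction $\textbf{w: }C,\sigma\setminus\Delta$ turns $F$ into $(F\setminus\Delta)\cup\Set{C}$.
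\end{definition}

We call $\sigma$ the \emph{witness} and the displayed condition the \emph{check} for $D$. The check is immediate when $D|_\sigma\in F$, and enlarging $\Delta$ never invalidates an instruction. WSR instructions preserve satisfiability~\cite{RP}.

The other redundancy notions are special cases with $\Delta=\emptyset$. RUP clauses correspond to the identity witness $\id$. An \emph{SR clause}~\cite{BT} has a witness that trivializes it, and for a \emph{PR clause}~\cite{HKB} this witness is a cube. A \emph{RAT clause} upon $l\in C$ has the witness $\Set{l\mapsto\top}$. Explicitly, this means that $F\vdash C\vee(D\setminus\{\comp l\})$ for every $D\in F$ containing $\comp l$, which is vacuous if $\comp l$ does not occur in $F$. The systems DSR, DPR and DRAT~\cite{WHH} allow deleting any clause and introducing RUP clauses, together with SR, PR and RAT clauses respectively.

A \emph{refutation} of $F$ is a derivation from $F$ that ends by introducing the empty clause. It is \emph{without new variables} if its clauses and witnesses only contain variables of $F$. The \emph{length} of a derivation is its number of clause introductions, which in WSR is the number of instructions. Its \emph{size} is the number of instructions, deletions included, plus the number of atom occurrences in introduced clauses, deleted clauses and witnesses.

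\subsection{The pigeonhole formula}

The variable $p_{ij}$ says that pigeon $i$ sits in hole $j$. For $n\geq 2$, the formula $\Pi_n$ consists of the \emph{pigeon clauses} and the \emph{hole clauses}
\[
H_{in}=\Cla{p_{ij}\mid j<n}\quad(i\leq n),\qquad\qquad
\Cla{\comp{p_{ij}}\;\comp{p_{i'j}}}\quad(i<i'\leq n,\ j<n).
\]
Indices of pigeons and holes start at $1$. Permuting the pigeons or the holes maps $\Pi_n$ to itself.

\section{A linear-length proof of the pigeonhole problem}\label{sec:linear}

Let $\lambda(n)$ be the least length of a WSR refutation of $\Pi_n$ without new variables. Unit propagation refutes $\Pi_2$, so $\lambda(2)=1$. We will bound $\lambda$ recursively. The first lemma saves us from rewriting clauses before each recursive call.

\begin{lemma}\label{lem:units}
Let $Q$ be a cube, and suppose that unit propagation on the clauses of $F$ satisfied by $Q$ derives all literals of $Q$. If $\pi$ is a WSR refutation of $F|_Q$ in which no variable of $Q$ occurs, then $F$ has a WSR refutation with the same introduced clauses and witnesses.
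\end{lemma}
\begin{proof}
Run $\pi$ on $F$. Keep all clauses satisfied by $Q$, and delete any other clause $D$ when $\pi$ deletes $D|_Q$. The accumulated formula $F'$ then always has $F'|_Q$ equal to the accumulated formula of $\pi$, and every check can start by propagating $Q$. If $Q$ satisfies $D$, then $D|_\sigma$ contains a literal of $Q$, so the check for $D$ reaches a conflict. Otherwise it continues like the check for $D|_Q$ in $\pi$.
\end{proof}

\subsection{Placing one pigeon}

Without loss of generality, a pigeon sits in any chosen half of the holes available to it, because the halves can be exchanged. Repeating this argument places the pigeon in logarithmically many steps.

\begin{lemma}\label{lem:bisect}
Let $n\geq3$. For every variable $p_{ij}$ of $\Pi_n$, the formula $\Pi_n\cup\Set{\Cla{p_{ij}}}$ can be derived from $\Pi_n$ by $\lceil\log_2(n-1)\rceil$ WSR instructions without new variables. Moreover,
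\[
\lambda(n)\leq\lambda(n-1)+\lceil\log_2(n-1)\rceil .
\]
\end{lemma}
\begin{proof}
For a set $S$ of holes let $C_S=\Cla{p_{ih}\mid h\in S}$. We maintain the formula $\Pi_n\cup\Set{C_S}$ with $j\in S$, starting from $C_S=H_{in}$. While $|S|>1$, choose $T\subseteq S$ with $j\in T$ and $|T|=\lceil|S|/2\rceil$. Let $\sigma$ be induced by a permutation of the holes under which the image of $T$ contains $S\setminus T$. Introduce $C_T$ upon $\sigma$ modulo $\Set{C_S}\setminus\Pi_n$. This is correct because $\sigma$ maps $\Pi_n$ to itself and $C_T\vee C_T|_\sigma$ contains $C_S$.

For the inequality, derive $\Cla{p_{n(n-1)}}$ in this way. Let the last instruction also delete $H_{nn}$ and the hole clauses involving pigeon $n$ and a hole $j<n-1$. Lemma~\ref{lem:units} applies to the cube that makes $p_{n(n-1)}$ true and the other variables of hole $n-1$ false, and the reduct is $\Pi_{n-1}$.
\end{proof}

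\subsection{Partitioning around a pivot}

Lemma~\ref{lem:bisect} already gives $\lambda(n)=O(n\log n)$. To remove the logarithm, let $n=2k$ with $k\geq2$. The middle hole $k$ has $k-1$ holes on each side. Write
\[
z_i=p_{ik},\qquad L_i=\Cla{p_{ij}\mid j<k},\qquad R_i=\Cla{p_{ij}\mid k<j<n},
\]
so that $H_{in}=L_i\vee\Cla{z_i}\vee R_i$. Call the pigeon in the middle hole the \emph{pivot}. We reorder the pigeons so that those before the pivot sit on the left and those after it sit on the right. This is expressed by the clauses
\begin{align*}
A_i&=L_i\vee\Cla{z_1\dots z_i}&&\text{for $1\leq i\leq k$,}\\
B_1&=\Cla{z_1\dots z_n},\\
B_i&=R_i\vee\Cla{z_i\dots z_n}&&\text{for $2\leq i\leq n$.}
\end{align*}
The pivot starts in the first position. Each pigeon $m$ that violates $B_m$ is then moved to the front by the cyclic shift
\[
\sigma_m=\Set{p_{1j}\mapsto p_{mj},\ p_{ij}\mapsto p_{(i-1)j}\mid 2\leq i\leq m,\ j<n}.
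\]
Afterwards, either the first $k$ pigeons sit on the left or the last $k$ sit on the right. The reflection $\mu=\Set{p_{ij}\mapsto p_{(n+1-i)(n-j)}\mid i\leq n,\ j<n}$ exchanges these cases. Finally, the substitution $\nu=\Set{z_n\mapsto\top}\cup\Set{z_i\mapsto\bot\mid k<i<n}$ fixes the position of the pivot. Figure~\ref{fig:round} shows the whole round.

\begin{figure}[ht]
\caption{A WSR derivation from $\Pi_{n}\cup\Set{\Cla{z_1}}$ for $n=2k$. The set $\Delta$ contains all accumulated clauses except $A_1,\dots,A_k$, the hole clauses of hole $k$, and the hole clauses of $\Pi_k$.}
\label{fig:round}
\centering\medskip
\begin{tabular}{ll}
$\textbf{w: }A_i,\ \id\setminus\emptyset$ & for $i=1,\dots,k$\\
$\textbf{w: }B_1,\ \id\setminus\Set{\Cla{z_1}}$\\
$\textbf{w: }B_m,\ \sigma_m\setminus\emptyset$ & for $m=2,\dots,n$\\
$\textbf{w: }\Cla{z_{k+1}\dots z_n},\ \mu\setminus\Set{B_1,\dots,B_n}$\\
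$\textbf{w: }\Cla{z_n},\ \nu\setminus\Delta$
\end{tabular}
\end{figure}

\begin{lemma}\label{lem:pivot}
For $k\geq2$ we have $\lambda(2k)\leq\lambda(k)+3k+2+\lceil\log_2(2k-1)\rceil$.
\end{lemma}
\begin{proof}
Derive $\Cla{z_1}$ by Lemma~\ref{lem:bisect}, and continue with the $3k+2$ instructions of Figure~\ref{fig:round}. The clauses $A_i$ and $B_1$ contain $z_1$, so they are RUP clauses.

When $B_m$ is introduced, the accumulated formula is $\Pi_n\cup\Set{A_1,\dots,A_k,B_1,\dots,B_{m-1}}$. The witness $\sigma_m$ maps $\Pi_n$ to itself and fixes each $A_i$ with $i>m$. The remaining checks, including the one for $B_m$, hold by subsumption:
\begin{align*}
B_m\vee A_1|_{\sigma_m}&\supseteq H_{mn},\\
A_i|_{\sigma_m}=A_{i-1}\vee\Cla{z_m}&\supseteq A_{i-1}&&\text{for $2\leq i\leq\min(m,k)$,}\\
B_m\vee B_i|_{\sigma_m}\supseteq R_{i-1}\vee\Cla{z_{i-1}\dots z_n}&\supseteq B_{i-1}&&\text{for $2\leq i\leq m$.}
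\end{align*}
In the last line, $B_m$ supplies the literal $z_m$.

Let $Z=\Cla{z_{k+1}\dots z_n}$. The witness $\mu$ maps $\Pi_n$ to itself and $A_i$ to $B_{n+1-i}$, and $Z\vee Z|_\mu=B_1$. So the introduction of $Z$ is correct.

The witness $\nu$ trivializes $\Cla{z_n}$. It fixes or trivializes every retained clause except the clauses $\Cla{\comp{z_i}\;\comp{z_n}}$ with $i\leq k$, which become $\Cla{\comp{z_i}}$. These are RUP clauses, since assuming $z_i$ falsifies $Z$ through the hole clauses.

Lemma~\ref{lem:units} now applies to the cube that makes $z_n$ true and all other $z_i$ false. It reduces $A_i$ to $L_i=H_{ik}$, so the reduct of the accumulated formula is $\Pi_k$.
\end{proof}

\begin{theorem}\label{thm:linear}
The formula $\Pi_n$ has a WSR refutation without new variables with at most $3n+O(\log^2n)$ instructions.
\end{theorem}
\begin{proof}
For $n\geq4$, apply Lemma~\ref{lem:bisect} if $n$ is odd, and then Lemma~\ref{lem:pivot}. This gives $\lambda(n)\leq\lambda(\lfloor n/2\rfloor)+3n/2+2\lceil\log_2n\rceil+2$. The recursion has depth at most $\log_2 n$, and its linear terms add up to at most $3n$.
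\end{proof}

\begin{example}
Lemma~\ref{lem:bisect} alone gives $\lambda(12)\leq30$. Passing through $24$, $25$ and $50$ pigeons, we get $\lambda(100)\leq30+43+5+83+159=320$. The refutation of $\Pi_{100}$ in~\cite{RP} has $9900$ instructions.
\end{example}

\section{Proofs of quadratic size}\label{sec:size}

The shifts $\sigma_m$ contain $\Theta(n^3)$ mappings altogether. To obtain smaller proofs we must stop moving individual pigeons.

Picture the variables as a grid with a row for each pigeon and a column for each hole. We keep a square block of the grid in which some rows and columns are marked as \emph{active}. Active pigeons sit in active holes, and there are more active rows than active columns. Now cut the block into four quadrants. Assign each active row to a quadrant where its pigeon sits, and each active column to the quadrant where it is occupied. Some quadrant receives more rows than columns, and we copy it to the top left corner. Thus a round only needs linearly many control bits and one copy operation.

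Call a variable \emph{fresh} if it does not occur in the accumulated formula. For now we use fresh variables freely. In Section~\ref{ssc:assemble} we find enough of them among the variables of $\Pi_n$.

\subsection{Counting with linearly many clauses}

Counting with adder circuits in pigeonhole proofs goes back to Buss~\cite{Buss}. We need a version of linear size, which rests on a standard property of variable elimination~\cite{DP}.

\begin{lemma}\label{lem:chain}
Fix a constant $c$. Suppose that the variables of $G$ are divided into \emph{positions} $V_0,\dots,V_t$ of at most $c$ variables each, and that each clause of $G$ lies within two consecutive positions. If $G\models C$ and $|C|\leq c$, then $C$ can be derived from any formula containing $G$ by $O(t+1)$ RUP introductions of bounded width.
\end{lemma}
\begin{proof}
Restrict $G$ by the cube falsifying $C$. The result is unsatisfiable, so eliminating its variables by resolution, in order of position, derives the empty clause. While $V_r$ is being eliminated, all resolvents lie within $V_r\cup V_{r+1}$, so there are at most $3^{2c}$ of them. Introduce $C\vee E$ for each resolvent $E$ in turn, ending with $C$. Each of these is a RUP clause.
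\end{proof}

Our circuits consist of gates $z=l\wedge l'$, where $l$ and $l'$ are literals. If $z$ is fresh, the \emph{gate clauses} $\Cla{\comp z\,l}$, $\Cla{\comp z\,l'}$ and $[z\,\comp l\,\comp{l'}]$ can be introduced as RAT clauses upon their first literals. A \emph{word} is a sequence of literals read as a binary number, with the digit of weight $2^r$ at position $r$. We use ripple-carry adders and comparators. These have a bounded number of gates at each position, and each gate reads only from its own position and the preceding one. Lemma~\ref{lem:chain} therefore applies to any bounded number of them, together with digitwise equalities between words.

For a power of two $m$, the circuit $\Cmp(x_1,\dots,x_m;y_1,\dots,y_m)$ computes $\sum x_i$ and $\sum y_j$ by two balanced binary trees of adders, and outputs whether $\sum x_i>\sum y_j$. An adder at height $t$ has $O(t)$ gates, so there are $\sum_t O(tm/2^t)=O(m)$ gates in total. Let $\Gamma(x;y)$ consist of the gate clauses and the unit clause asserting the output.

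For $m=2k$, let $I_0=\Set{1,\dots,k}$ and $I_1=\Set{k+1,\dots,m}$. A \emph{quadrant} is a pair $q=(a,b)\in\Set{0,1}^2$, standing for the rows $I_a$ and the columns $I_b$. We also number the quadrants $1,\dots,4$, giving $(0,0)$ the number $1$.

\begin{lemma}\label{lem:count}
Let $m=2k$ be a power of two. Suppose that the accumulated formula contains $\Gamma(x;y)$ and, for $i,j\leq m$, the gates
\[
x_i^0=x_i\wedge\comp{u_i},\qquad x_i^1=x_i\wedge u_i,\qquad y_j^0=y_j\wedge\comp{v_j},\qquad y_j^1=y_j\wedge v_j .
\]
With $O(m)$ fresh variables and $O(m)$ RAT and RUP introductions of bounded width, one can add for each quadrant $q=(a,b)$ the circuit $\Cmp_q=\Cmp((x_i^b)_{i\in I_a};(y_j^a)_{j\in I_b})$ with output literal $s_q$, together with the clause $\Cla{s_1s_2s_3s_4}$.
\end{lemma}
\begin{proof}
Introduce the four circuits. Consider a node of height $t$, other than the root, in the adder tree for $x$, and let $J$ be its set of $2^t$ indices. The circuits contain words $X_J$, $X_J^0$ and $X_J^1$ for the sums of $x_i$, $x_i^0$ and $x_i^1$ over $i\in J$. Introduce an adder computing $W_J=X_J^0+X_J^1$. Let $E_J$ be the $O(t+1)$ clauses of width at most two stating that $W_J$ and $X_J$ agree digit by digit, and that the extra top digit of $W_J$ is zero.

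We derive the sets $E_J$ from the leaves upwards. For $J=\Set{i}$, they are implied by the adder and the gates for $x_i^0$ and $x_i^1$. If $J$ has halves $K$ and $K'$, they are implied by $E_K$, $E_{K'}$ and the six adders computing $X_J$, $X_J^0$, $X_J^1$, $W_J$, $W_K$ and $W_{K'}$, because
\[
W_J=(X_K^0+X_{K'}^0)+(X_K^1+X_{K'}^1)=W_K+W_{K'}=X_K+X_{K'}=X_J .
\]
By Lemma~\ref{lem:chain}, deriving $E_J$ takes $O((t+1)^2)$ introductions. The total is $\sum_tO((t+1)^2m/2^t)=O(m)$. Do the same for $y$, with words $Y_J$, $Y_J^0$ and $Y_J^1$.

The equalities for $J=I_0,I_1$, a bounded number of adders, and the comparator and unit clause of $\Gamma(x;y)$ now imply $\sum_{a,b}X_{I_a}^b>\sum_{a,b}Y_{I_b}^a$. Since $s_{(a,b)}$ is the output of a comparator for $X_{I_a}^b>Y_{I_b}^a$, one more application of Lemma~\ref{lem:chain} derives $\Cla{s_1s_2s_3s_4}$.
\end{proof}

\subsection{Selecting an overfull quadrant}

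Fix $N\geq2$, and let $P$ be the set of hole clauses of $\Pi_N$. We call the variables of $\Pi_N$ \emph{cells}. In this subsection and the next, $p_{ij}$ denotes $\bot$ whenever $i>N$ or $j\geq N$, and is then omitted from clauses.

\begin{definition}
Let $m<2N$ be a power of two. A \emph{stage of order $m$} consists of $P$, a copy of $\Gamma(x_1,\dots,x_m;y_1,\dots,y_m)$ whose variables are not cells, and the clauses
\begin{align*}
\Row_i&=\Cla{\comp{x_i}}\vee\Cla{p_{ij}\mid j\leq m}&&\text{for $i\leq m$,}\\
\Col_j&=\Cla{y_j}\vee\Cla{p_{ij}\mid i>m}&&\text{for $j\leq m$ with $j<N$.}
\end{align*}
\end{definition}

The variables $x_i$ and $y_j$ mark the active rows and columns. An inactive column is occupied by a pigeon from outside the block, so the hole clauses keep the pigeons of the block out of it. This takes one clause per column instead of one per cell.

For $m=2k$, a quadrant $q=(a,b)$ and $i,j\leq k$, write $p_{ij}^q=p_{(ak+i)(bk+j)}$.

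\begin{lemma}\label{lem:select}
From a stage of order $m=2k$, a DRAT derivation of length $O(m)$ and size $O(Nm)$ with $O(m)$ fresh variables derives the formula consisting of:
\begin{enumerate}
\item[(a)] $P$ and a copy of $\Gamma(\hat x_1,\dots,\hat x_k;\hat y_1,\dots,\hat y_k)$;
\item[(b)] $\Cla{e_1e_2e_3e_4}$ and $\Cla{\comp{e_q}\;\comp{e_r}}$ for $q\neq r$;
\item[(c)] $\Row_i^q=[\comp{e_q}\;\comp{\hat x_i}]\vee[p_{ij}^q\mid j\leq k]$ for all $q$ and $i\leq k$;
\item[(d)] $\Col_j^q=\Cla{\comp{e_q}\;\hat y_j}\vee\Cla{p_{i(bk+j)}\mid i\notin I_a}$ for all $q=(a,b)$ and $j\leq k$ with $bk+j<N$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Splitting.} For $i\leq m$, take a fresh $u_i$ and introduce
\[
\Cla{u_i\,\comp{x_i}}\vee\Cla{p_{ij}\mid j\in I_0}\qquad\text{and}\qquad\Cla{\comp{u_i}\;\comp{x_i}}\vee\Cla{p_{ij}\mid j\in I_1}
\]
as RAT clauses upon their first literals. The first needs no check, and the only check for the second is subsumed by $\Row_i$.

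For $j\leq m$, take a fresh $v_j$. If $j<N$, introduce $\Cla{p_{ij}\mid i\leq N}$ as a RAT clause upon $p_{1j}$. The literal $\comp{p_{1j}}$ occurs only in hole clauses, and these give tautologies. Split this clause in the same way into
\[
\Cla{v_j}\vee\Cla{p_{ij}\mid i\notin I_1}\qquad\text{and}\qquad\Cla{\comp{v_j}}\vee\Cla{p_{ij}\mid i\in I_1}.
\]
Then introduce the gates for $x_i^b$ and $y_j^a$, and apply Lemma~\ref{lem:count}.

\emph{Choosing a quadrant.} Take fresh $e_1,\dots,e_4$. All clauses $\Cla{\comp{e_q}\,s_q}$ and $\Cla{\comp{e_q}\;\comp{e_r}}$ are vacuously RAT upon $\comp{e_q}$; introduce them. We already have $T_0=\Cla{s_1s_2s_3s_4}$. For $q=1,\dots,4$, introduce $T_q=\Cla{e_1\dots e_q\,s_{q+1}\dots s_4}$ as a RAT clause upon $e_q$. The check for $\Cla{\comp{e_q}\,s_q}$ is subsumed by $T_{q-1}$. The check for $\Cla{\comp{e_q}\;\comp{e_r}}$ is a tautology if $r<q$, and is subsumed by $\Cla{\comp{e_r}\,s_r}$ if $r>q$. This gives~(b).

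\emph{Copying its circuit.} Choose fresh variables for $\Gamma(\hat x;\hat y)$. For each such variable $z$, inputs included, let $z^q$ be the corresponding variable of $\Cmp_q$. Introduce $\Cla{\comp z\;\comp{e_q}\,z^q}$ and $\Cla{z\,\comp{e_q}\;\comp{z^q}}$ as RAT clauses upon their first literals. Every check is a tautology or contains some $\Cla{\comp{e_q}\;\comp{e_r}}$.

Let $D\in\Gamma(\hat x;\hat y)$. Assuming $e_q$ and falsifying $D$ falsifies, by propagation, a gate clause of $\Cmp_q$ or the clause $\Cla{\comp{e_q}\,s_q}$. So we can introduce the four clauses $\Cla{\comp{e_q}}\vee D$, and then $D$, as RUP clauses. This gives~(a).

\emph{Rows and columns.} Let $q=(a,b)$. Falsifying $\Row_i^q$ propagates $x_{ak+i}^b$, then $x_{ak+i}$ and the value $b$ for $u_{ak+i}$. One of the two halves of $\Row_{ak+i}$ is then false. Next let $h=bk+j$. Falsifying $\Col_j^q$ makes $y_h^a$ false, propagates $y_h$ through $\Col_h$, and propagates the value $a$ for $v_h$. This contradicts the gate for $y_h^a$. Hence the clauses in (c) and (d) are RUP clauses.

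Finally, delete all clauses not listed in the statement. We have introduced and deleted $O(m)$ clauses, each of width $O(N)$.
\end{proof}

In the resulting formula, assuming a cell $p_{ij}^q$ makes the other cells of its column false by propagation. Through $\Col_j^q$, it follows that
\begin{equation}\label{eq:active}
[\comp{e_q}\;\hat y_j\;\comp{p_{ij}^q}]\text{ is a RUP clause whenever $p_{ij}^q$ is a cell.}
\end{equation}

\subsection{Moving the quadrant}

We now derive a stage of order $k$ over $\hat x$ and $\hat y$. In this subsection $\Row_i$ and $\Col_j$ denote the clauses of that new stage. Since $m<2N$, we have $k<N$. So every $p_{ij}$ with $i,j\leq k$ is a cell, and row $N$ lies outside the new block.

\begin{lemma}\label{lem:moveSR}
From the formula in Lemma~\ref{lem:select}, a DSR derivation of length $O(k)$ and size $O(Nk)$ with one fresh variable derives a stage of order $k$.
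\end{lemma}
\begin{proof}
Take a fresh $g$, and introduce all clauses $\Cla{\comp g}\vee\Row_i$ and $\Cla{\comp g}\vee\Col_j$, which are vacuously RAT upon $\comp g$. Let $C_q=\Cla{g\,e_{q+1}\dots e_4}$ for $0\leq q\leq4$. Introduce the RUP clause $C_0$ and delete $\Cla{e_1e_2e_3e_4}$. For $q=1,\dots,4$, introduce $C_q$ upon the witness that maps $g$ to $\top$, every $e_r$ to $\bot$, and, for $j\leq k$,
\[
p_{ij}\mapsto p_{ij}^q\quad(i\leq k),\qquad p_{ij}\mapsto\bot\quad(k<i<N),\qquad p_{Nj}\mapsto\comp{\hat y_j}.
\]

This witness trivializes $C_0,\dots,C_q$ and every clause containing some $\comp{e_r}$. It also trivializes $\Cla{\comp g}\vee\Col_j$, which contains both $\hat y_j$ and $p_{Nj}$. It fixes $\Gamma(\hat x;\hat y)$ and the hole clauses of the holes $j>k$.

In the other checks, falsifying $C_q$ propagates $e_q$ through $C_{q-1}$. The clause $\Cla{\comp g}\vee\Row_i$ is mapped to $\Row_i^q\setminus\Set{\comp{e_q}}$, so its check succeeds. A hole clause of a hole $j\leq k$ is trivialized, or mapped to a hole clause, or mapped to $[\comp{p_{ij}^q}\,\hat y_j]$ for a cell $p_{ij}^q$. The last case is covered by~\eqref{eq:active}. Hence $C_q$ is an SR clause.

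Since $C_4=\Cla{g}$, all $\Row_i$ and $\Col_j$ are now RUP clauses. Introduce them and delete the clauses that do not belong to the stage. We have used $O(k)$ clauses of width $O(N)$ and four witnesses of size $O(Nk)$.
\end{proof}

In DRAT the quadrant has to be copied cell by cell. We first clear the three quadrants that were not selected, and then overlay all four.

\begin{lemma}\label{lem:moveRAT}
From the formula in Lemma~\ref{lem:select}, a DRAT derivation of size $O(Nk)$ without fresh variables derives a stage of order $k$.
\end{lemma}
\begin{proof}
\emph{Clearing.} Introduce the clauses~\eqref{eq:active} and delete all $\Col_j^q$. Now a cell $p=p_{ij}^q$ occurs positively only in $\Row_i^q$, which contains $\comp{e_q}$. So we can introduce $\Cla{\comp p\,e_q}$ as a RAT clause upon $\comp p$. Introduce also the resolvent $\Cla{\hat y_j\,\comp p}$. After doing this for all such cells, delete the clauses~\eqref{eq:active}. For $m<i\leq N$ and $j\leq k$, introduce $\Cla{\comp{p_{ij}}}$, which is vacuously RAT.

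\emph{Overlaying.} Call the cells $p_{ij}$ with $i,j\leq k$ \emph{targets}, and call the cells among $p_{ij}^2,p_{ij}^3,p_{ij}^4$ the \emph{partners} of $p_{ij}$. For every target, replace $\Cla{\comp{p_{ij}}\,e_1}$ by the weaker clause
\[
M_{ij}=\Cla{\comp{p_{ij}}\,e_1}\vee\Cla{p'\mid p'\text{ is a partner of }p_{ij}},
\]
and delete the hole clause between $p_{ij}$ and $p_{(k+i)j}$ if the latter is a cell.

Next, for every target $p_{ij}$ and partner $p'=p_{ij}^q$, introduce $[p_{ij}\,\comp{p'}]$ as a RAT clause upon $p_{ij}$. The check for $M_{ij}$ is a tautology, and the check for $\Cla{\hat y_j\,\comp{p_{ij}}}$ is subsumed by $[\hat y_j\,\comp{p'}]$. The only other clauses containing $\comp{p_{ij}}$ are the hole clauses $\Cla{\comp{p_{ij}}\;\comp{p_{rj}}}$ with $r\notin\Set{i,k+i}$, whose checks assume $p'$ and $p_{rj}$. From $p'$ we propagate $e_q$, so the other three selectors become false, and so do all cells of the quadrants other than $1$ and $q$. The other cells of quadrant $q$ in the column of $p'$ become false too, since no hole clause within a quadrant was deleted. There are three cases:
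\begin{itemize}
\item If $r\leq k$, then $e_1$ and all partners of $p_{rj}$ are false, so $M_{rj}$ is falsified.
\item If $k<r\leq m$, then $p_{rj}$ is one of the cells just made false.
\item If $r>m$, then the unit clause $\Cla{\comp{p_{rj}}}$ is falsified.
\end{itemize}

\emph{Rebuilding the stage.} Making a target false now makes its partners false. So $\Cla{\comp{e_q}}\vee\Row_i$ is a RUP clause through $\Row_i^q$, and with these four clauses present, so is $\Row_i$. Introduce them. Then delete everything except $\Gamma(\hat x;\hat y)$, the remaining hole clauses, the clauses $\Row_i$, and the clauses $\Cla{\hat y_j\,\comp{p_{ij}}}$ for targets $p_{ij}$.

Targets are now the only cells that occur positively. Each missing hole clause is therefore vacuously RAT upon $\comp{p_{(k+i)j}}$, and we restore it. After that, introduce each $\Col_j$ as a RAT clause upon $p_{Nj}$. The check for $\Cla{\comp{p_{ij}}\;\comp{p_{Nj}}}$ is a tautology if $i>k$, and is subsumed by $\Cla{\hat y_j\,\comp{p_{ij}}}$ if $i\leq k$. Deleting the clauses $\Cla{\hat y_j\,\comp{p_{ij}}}$ leaves a stage of order $k$.

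We have introduced and deleted $O(Nk)$ clauses of bounded width and $O(k)$ clauses of width $O(N)$.
\end{proof}

\subsection{Avoiding new variables}\label{ssc:assemble}

All rounds together use only linearly many fresh variables. We can free that many by first removing a constant number of pigeons in the traditional way. For DSR we use the swaps from~\cite{BT,RP}. For DRAT we carry out Cook's reduction~\cite{Cook} in place; related versions appear in~\cite{Kullmann,Chi}.

\begin{lemma}\label{lem:free}
For $n\geq3$, the formula $\Pi_{n-1}$ can be derived from $\Pi_n$ without new variables in DSR with length $O(n)$ and size $O(n^2)$, and in DRAT with size $O(n^2)$.
\end{lemma}
\begin{proof}
Let $h=n-1$. In DSR, introduce $\Cla{\comp{p_{ih}}}$ for each $i<n$. The witness exchanges $p_{ij}$ and $p_{nj}$ for $j<h$, and maps $p_{ih}\mapsto\bot$ and $p_{nh}\mapsto\top$. The only reducts to check that need not be in the formula already are $H_{nn}\setminus\Set{p_{nh}}$ and $\Cla{\comp{p_{rh}}}$ for $r\notin\Set{i,n}$. Their checks succeed because $p_{ih}$ propagates $\comp{p_{rh}}$ for all $r\neq i$. Afterwards each $H_{i(n-1)}$ with $i<n$ is a RUP clause.

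In DRAT, first replace $\Cla{\comp{p_{ij}}\;\comp{p_{nj}}}$ by the weaker clause $U_{ij}=\Cla{\comp{p_{ij}}\;\comp{p_{nj}}\,p_{ih}}$ for all $i<n$ and $j<h$. Then introduce each $V_{ij}=\Cla{p_{ij}\,\comp{p_{nj}}\;\comp{p_{ih}}}$ as a RAT clause upon $p_{ij}$. The check for $U_{ij}$ is a tautology. The check for $\Cla{\comp{p_{ij}}\;\comp{p_{rj}}}$ with $r<n$ assumes $p_{rj}$, $p_{nj}$ and $p_{ih}$. Then $U_{rj}$ propagates $p_{rh}$, which violates a hole clause. Now $H_{i(n-1)}$ is a RUP clause: falsifying it propagates $p_{ih}$, then $\comp{p_{nh}}$, and then every $\comp{p_{nj}}$ through $V_{ij}$, which falsifies $H_{nn}$.

In both cases, introduce the clauses $H_{i(n-1)}$ and delete all clauses outside $\Pi_{n-1}$. These have $O(n^2)$ literals in total.
\end{proof}

\begin{theorem}\label{thm:size}
The formula $\Pi_n$ has, without new variables,
\begin{enumerate}
\item[(i)] a DSR refutation, and a WSR refutation, of length $O(n)$ and size $O(n^2)$;
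\item[(ii)] a DRAT refutation of size $O(n^2)$, and so with $O(n^2)$ instructions.
\end{enumerate}
\end{theorem}
\begin{proof}
We first refute $\Pi_N$ using fresh variables. Let $m$ be the power of two with $N\leq m<2N$. Take fresh $x_1,\dots,x_m,y_1,\dots,y_m$, and introduce unit clauses making $x_i$ true exactly for $i\leq N$ and $y_j$ true exactly for $j<N$. Introduce the gates of $\Cmp(x;y)$. Propagation evaluates this circuit to true, so its output is a RUP unit clause. Each $\Row_i$ and $\Col_j$ contains a pigeon clause or one of the unit clauses. Thus we reach a stage of order $m$ with length $O(N)$ and size $O(N^2)$.

Now halve the order repeatedly, using Lemma~\ref{lem:select} followed by Lemma~\ref{lem:moveSR} for DSR, or by Lemma~\ref{lem:moveRAT} for DRAT. In a stage of order $1$, the formula $\Gamma(x_1;y_1)$ implies $\Cla{x_1}$ and $\Cla{\comp{y_1}}$, and Lemma~\ref{lem:chain} derives them in $O(1)$ steps. Propagation then makes $p_{11}$ true and falsifies $\Col_1$, so the empty clause is a RUP clause.

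The orders add up to less than $4N$. Hence both refutations have size $O(N^2)$, and the DSR refutation has length $O(N)$. Both use at most $cN$ variables other than cells, for an absolute integer constant $c$.

For $n\geq c+2$, let $N=n-c$ and apply Lemma~\ref{lem:free} $c$ times to derive $\Pi_N$. At that point $n(n-1)-N(N-1)\geq cN$ variables of $\Pi_n$ are fresh, and we use them in the refutation above. For the finitely many smaller $n$, any resolution refutation will do.

To turn the DSR refutation into a WSR refutation, replace each maximal run of deletions by one instruction that reintroduces a surviving hole clause upon $\id$ modulo the deleted clauses. This changes length and size by at most constant factors.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix a DRAT, DPR, DSR or WSR refutation of $\Pi_n$, possibly with new variables. Let it introduce $C_1,\dots,C_t$ upon $\sigma_1,\dots,\sigma_t$. Let $F_{r-1}$ be the accumulated formula just before $C_r$ is introduced, and let $F_t$ be the final formula. Then $F_0\subseteq\Pi_n$, $F_r\subseteq F_{r-1}\cup\Set{C_r}$, and $F_t$ contains the empty clause. By Definition~\ref{def:wsr},
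\begin{equation}\label{eq:step}
F_{r-1}\vdash C_r\vee D|_{\sigma_r}\qquad\text{for every $D\in F_r$ that $\sigma_r$ does not trivialize.}
\end{equation}
Both bounds use the mutation semantics of~\cite{RP}, in which step $r$ applies $\sigma_r$ to the current assignment exactly when that assignment falsifies $C_r$.

\subsection{Linearly many introductions are needed}

We use the game of Pudl\'ak and Impagliazzo~\cite{PI}. Prover repeatedly asks for the value of an unassigned variable. Delayer either gives a value, or \emph{defers} and lets Prover choose it. The game ends when a clause of $\Pi_n$ is falsified. The point is that an introduction costs Prover at most one deferral, however large its witness is.

\begin{theorem}\label{thm:lowlength}
Every DRAT, DPR, DSR or WSR refutation of $\Pi_n$, with or without new variables, has length at least $n-1$.
\end{theorem}
\begin{proof}
Delayer uses the standard strategy. She answers false for variables outside $\Pi_n$, and for $p_{ij}$ if some variable of hole $j$ is already true. Otherwise she defers. No hole clause is ever falsified, so the game can only end with a false pigeon clause. By then every hole has been asked about, and the first question about each hole was deferred. So she defers at least $n-1$ times.

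We show that Prover can end the game with at most $t$ deferrals. He builds substitutions $\tau_0=\id,\tau_1,\dots,\tau_t$. An atom $l$ is true (or false) \emph{at level $r$} if $\tau_r(l)$ is true (or false) under the current assignment. To \emph{probe} $l$ at level $r$, he asks for the variable of $\tau_r(l)$, unless the value of that atom is already determined.

For $r=1,\dots,t$, Prover probes the literals of $C_r$ at level $r-1$ until one is true. On a deferral he makes the probed literal true. If he finds a true literal, step $r$ is \emph{idle}: it has cost at most one deferral, and he sets $\tau_r=\tau_{r-1}$. Otherwise step $r$ is \emph{triggered}: it has cost no deferral, and he sets $\tau_r=\tau_{r-1}\circ\sigma_r$.

He then goes backwards, keeping a clause $D\in F_r$ whose literals are all false at level $r$. For $r=t$ he takes the empty clause. If step $r$ is idle, then $D\neq C_r$, so $D$ belongs to $F_{r-1}$ and is false at level $r-1$.

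If step $r$ is triggered, all atoms in $C_r$ and in $\sigma_r(D)$ are false at level $r-1$. So $\sigma_r$ does not trivialize $D$, and $C_r\vee D|_{\sigma_r}$ is not a tautology. By~\eqref{eq:step} it is a RUP clause over $F_{r-1}$. Let $l_1,\dots,l_s$ be the literals propagated in that check, in order. Prover probes them at level $r-1$ until one is false, and on a deferral he makes the probed literal false. If he finds a false literal, the clause that propagated it is false at level $r-1$. If he does not, the conflict clause is. In either case he obtains the required clause of $F_{r-1}$ with at most one deferral.

Prover ends with a falsified clause of $F_0\subseteq\Pi_n$. Each step has cost at most one deferral over both passes, so $t\geq n-1$.
\end{proof}

\subsection{Quadratic size is needed}

We say that the refutation \emph{mentions} a variable if the variable occurs in some $C_r$, or on either side of a mapping of some $\sigma_r$.

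\begin{lemma}\label{lem:grid}
For any four pigeons and any three holes of $\Pi_n$, the refutation mentions one of the twelve corresponding variables.
\end{lemma}
\begin{proof}
Suppose that no variable of such a set $X$ is mentioned, and let $K$ be the copy of $\Pi_4$ over $X$. We construct substitutions $\rho_0,\dots,\rho_t$ with $F_r|_{\rho_r}\subseteq K$. Each of them fixes $X$ and maps all other variables of the formula and the refutation to constants. For $r=t$ this is a contradiction, since $K$ does not contain the empty clause.

Let $\rho_0$ match the other $n-4$ pigeons with the other $n-4$ holes, and make all remaining variables outside $X$ false. Then $\Pi_n|_{\rho_0}=K$.

The clause $C_r$ avoids $X$, so $\rho_{r-1}$ satisfies or falsifies it. In the first case take $\rho_r=\rho_{r-1}$. In the second take $\rho_r=\rho_{r-1}\circ\sigma_r$, which has the required form because $\sigma_r$ does not mention $X$. Let $D\in F_r$ be a clause that $\rho_r$ does not trivialize. Applying $\rho_{r-1}$ to~\eqref{eq:step} shows that $D|_{\rho_r}$ is a RUP clause over $F_{r-1}|_{\rho_{r-1}}$, and so over $K$.

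Now $D|_{\rho_r}$ consists of the literals of $D$ over $X$, and $D$ is an introduced clause or a clause of $\Pi_n$. So $D|_{\rho_r}$ is a clause of $K$, the empty clause, or a unit clause $\Cla{\comp{p_{ij}}}$. The last two are not RUP clauses over $K$. Indeed, $K$ has no unit clauses, and assuming $p_{ij}$ only makes the other variables of hole $j$ false, which leaves each other pigeon two holes. Hence $D|_{\rho_r}\in K$.
\end{proof}

\begin{theorem}\label{thm:lowsize}
Every DRAT, DPR, DSR or WSR refutation of $\Pi_n$, with or without new variables, has size at least $n^2-O(n^{5/3})$.
\end{theorem}
\begin{proof}
We count as K\H{o}v\'ari, S\'os and Tur\'an do~\cite{KST}. Let $d_i$ be the number of unmentioned variables of pigeon $i$. By Lemma~\ref{lem:grid}, each triple of holes is wholly unmentioned for at most three pigeons. So $\sum_i\binom{d_i}{3}\leq3\binom{n-1}{3}$, and thus $\sum_i\max(d_i-2,0)^3\leq3n^3$. H\"older's inequality gives $\sum_id_i\leq2n+3^{1/3}n^{5/3}$. Each of the other variables among the $n(n-1)$ of $\Pi_n$ contributes at least one to the size.
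\end{proof}

\section{Conclusion}

The shortest DSR and WSR refutations of the pigeonhole formula have $\Theta(n)$ clause introductions, and its smallest DRAT, DPR, DSR and WSR refutations have size $\Theta(n^2)$. In DSR and WSR a single refutation attains both bounds. New variables improve neither by more than a constant factor.

Some gaps remain. The optimal WSR length lies between $n-1$ and $3n+O(\log^2n)$, and the optimal DRAT and DPR lengths lie between $n-1$ and $O(n^2)$. We have not optimized the constants in Theorem~\ref{thm:size}, and our bounds say nothing about checking time or about formats that record propagation hints.

\end{document}
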